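\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\err}{\mathcal{R}}
\newcommand{\risk}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Exponential Convergence of Expected\\
Classification Errors for Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regularized stochastic gradient descent for binary classification in a reproducing kernel Hilbert space.
Nitanda and Suzuki showed that, under a strong low-noise condition, the excess classification error decays exponentially for both the last iterate and a weighted average.
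Their proof treats the mean and the fluctuation of each output separately, using algorithmic stability and a vector martingale inequality.
In this paper, we derive both results from one scalar recursion for the convex potential $\log\E\cosh\|\cdot\|$.
The proof is self-contained and quotes no martingale inequality.
It covers the original iteration thresholds, improves the constant in the exponent, and requires no smoothness of the loss.
\end{abstract}

\section{Introduction}
A binary classifier is judged by how far its probability of error exceeds that of the Bayes classifier.
Learning algorithms usually minimize a convex surrogate risk instead, and comparison inequalities \citep{zhang,bartlett} convert a bound on the excess risk into a bound on the excess classification error.
For stochastic gradient descent (SGD) \citep{robbins}, this route gives polynomial rates, because the risk itself converges polynomially \citep{nemirovski,rakhlin}.

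Far more is true under the \emph{strong low-noise condition}, which keeps the conditional label probability at a fixed distance from $1/2$.
Every function uniformly close to the target then classifies optimally, so a large deviation bound for an estimator yields an exponential rate \citep{koltchinskii,audibert}.
\citet{pillaud} proved such a rate for SGD with the squared loss.
\citet{ns} proved it for smooth convex losses with bounded derivative, for the last iterate (their Theorem~1) and for a weighted average (their Theorem~2).
Later, \citet{yashima} carried the averaged result over to random features.
\citet{vigogna} streamlined the passage from concentration to classification error, taking the concentration of the estimator as a hypothesis.
For SGD, most of the work lies in proving that hypothesis.

\paragraph{Our contribution}
We give one short proof of both theorems of \citet{ns}.
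It shows that a single potential, evaluated at the error of the current iterate, satisfies
\[
\psi_{t+1}\le\Big(1-\frac{2}{\gamma+t}\Big)\psi_t+\frac{K}{(\gamma+t)^2}.
\]
This is the recursion familiar from the mean square analysis of SGD, but here $\psi_t$ is the logarithm of an exponential moment.
A one-line induction handles the last iterate, and convexity of the potential handles the average.
Nothing is lost by the simplification: the constant $2^9\cdot9=4608$ in the exponent becomes $324$, and both iteration thresholds are replaced by one weaker condition.
The proof also applies to the hinge loss, a case that \citet{ns} left open.

\paragraph{Technical difficulties}
The iterates of SGD do not form a martingale.
To apply the inequality of \citet{pinelis}, the original proof passes to the Doob martingale of the output.
Bounding its increments takes a coupling of two runs \citep{hardt}, co-coercivity of the sample gradients, and a uniform bound on the iterates.
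The resulting estimate is centered at the mean of the output, so a further convergence analysis must locate that mean.
Both the increments and the mean are then estimated again for the average.

We avoid these steps by observing that the martingale property is more than is needed.
The exponential moment bound behind Pinelis' inequality holds as soon as each step points inward on average, and convexity of the risk gives exactly this for SGD, viewed from the regularized minimizer.

\section{Problem Setting}
Let $\mathcal X$ be a measurable space, let $(X,Y)$ have law $\rho$ on $\mathcal X\times\{-1,1\}$, and write $\rho(1|x)=\Prob[Y=1\mid X=x]$.
The expected classification error of $g:\mathcal X\to\mathbb R$ is $\err(g)=\Prob[\sgn g(X)\ne Y]$, where the choice of $\sgn 0\in\{-1,1\}$ plays no role.
Its minimum $\err_*=\err(\E[Y|x])$ is attained by the Bayes classifier $s(x)=\sgn(2\rho(1|x)-1)$.

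Let $k$ be a measurable kernel on $\mathcal X$, and let $\Hk$ be its reproducing kernel Hilbert space, with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$.
For a convex loss $\phi:\mathbb R\to[0,\infty)$ and $\lambda>0$, the expected risk and its regularized version are
\[
\risk(g)=\E[\phi(Yg(X))],\qquad \risk_\lambda(g)=\risk(g)+\frac\lambda2\|g\|^2 .
\]
We write $\phi'$ for the derivative of $\phi$, or for a fixed choice of subgradient where there is no derivative.

\section{Stochastic Gradient Descent with and without Averaging}
Fix $g_1\in\Hk$ and an offset $\gamma\ge1$.
Given independent samples $(X_t,Y_t)\sim\rho$, SGD computes
\begin{equation}\label{eq:sgd}
g_{t+1}=(1-\lambda\eta_t)g_t-\eta_tY_t\,\phi'(Y_tg_t(X_t))\,k(X_t,\cdot),
\qquad \eta_t=\frac{2}{\lambda(\gamma+t)},
\end{equation}
for $t=1,\dots,T$.
The averaged method, a variant of that of \citet{lacoste}, returns
\[
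\overline g_{T+1}=\sum_{t=1}^{T+1}\alpha_tg_t,\qquad
\alpha_t=\frac{2(\gamma+t-1)}{(2\gamma+T)(T+1)} .
\]
These weights are positive and sum to one.
To treat the two outputs together, we let
\[
(\hat g,N)\quad\text{stand for either}\quad(g_{T+1},\,\gamma+T)\quad\text{or}\quad(\overline g_{T+1},\,\gamma+T/2).
\]

\section{Analyses}
The proof uses only the following conditions.

\begin{assumption}\label{as:main}\
\begin{description}
\item[(B1)] The convex loss $\phi$ is $M$-Lipschitz for some $M>0$.
\item[(B2)] For some $R>0$, we have $k(x,x)\le R^2$ for all $x$.
\item[(B3)] $\risk$ attains its minimum over $\Hk$, and there is $m>0$ such that every minimizer $g$ satisfies $s(X)g(X)\ge m$ almost surely.
\end{description}
\end{assumption}

By (B2) and the reproducing property,
\begin{equation}\label{eq:sup}
\sup_x|g(x)|\le R\|g\|\qquad(g\in\Hk).
\end{equation}
Thus $\risk$ is convex and $MR$-Lipschitz on $\Hk$, and the continuous, strongly convex function $\risk_\lambda$ has a unique minimizer $g_\lambda$.

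Let us check that Assumption~\ref{as:main} follows from assumptions (A1)--(A5) of \citet{ns}.
Their (A1) and (A2) contain (B1) and (B2). The other three contain the following statements.
\begin{description}
\item[(A3)] For some $\delta\in(0,1/2)$, we have $|\rho(1|X)-1/2|>\delta$ almost surely.
\item[(A4)] We have $0<\rho(1|X)<1$ almost surely. The link function
$h_*(\mu)=\arg\min_{h}\{\mu\phi(h)+(1-\mu)\phi(-h)\}$
is well defined and strictly increasing on $(0,1)$, and it has the sign of $\mu-1/2$.
\item[(A5)] The minimizer of $\risk$ over all measurable functions is unique up to null sets and has a version in $\Hk$.
\end{description}
The function $h_*(\rho(1|\cdot))$ minimizes the conditional risk pointwise, so it is the minimizer in (A5).
Hence $\risk$ has minimizers in $\Hk$, and each equals $h_*(\rho(1|X))$ almost surely.
By (A3) and (A4), condition (B3) holds with
\[
m=m(\delta):=\min\{h_*(1/2+\delta),\,|h_*(1/2-\delta)|\}>0 .
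\]
We do not use the remaining parts of (A1)--(A5), namely differentiability of $\phi$ and $h_*$, $L$-smoothness of $\risk$, full support of $X$, and positivity of a Bregman divergence.

\subsection{Main Results}

\begin{theorem}[Exponential rate for SGD and averaged SGD]\label{thm:main}
Under Assumption~\ref{as:main}, there is $\lambda_0>0$ with the following property.
For every $\lambda\in(0,\lambda_0]$, $\gamma\ge1$ and $g_1\in\Hk$, and for either choice of $(\hat g,N)$, if
\begin{equation}\label{eq:threshold}
N\ge\frac{9R\gamma\|g_1-g_\lambda\|}{4m},
\end{equation}
then
\[
\E[\err(\hat g)]-\err_*\le2\exp\Big(-\frac{m^2\lambda^2N}{324M^2R^4}\Big).
\]
\end{theorem}

Each of the original thresholds implies \eqref{eq:threshold}, which gives the two theorems in their original form.

\begin{corollary}[Theorems 1 and 2 of \citealp{ns}]\label{cor:ns}
Assume {\rm(A1)--(A5)}, and let $0<\lambda\le\lambda_0$ and $\eta_1\le1/(2\lambda)$.
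\begin{enumerate}
\item[(i)] Let $\nu\ge(1+\gamma)(\risk_\lambda(g_1)-\risk_\lambda(g_\lambda))$.
If $\displaystyle T\ge\frac{32R^2\nu}{m^2(\delta)\lambda}-\gamma$, then
\[
\E[\err(g_{T+1})]-\err_*\le2\exp\Big(-\frac{m^2(\delta)\lambda^2(\gamma+T)}{2^9\cdot9M^2R^4}\Big).
\]
\item[(ii)] If $\displaystyle\frac{\gamma(\gamma-1)\|g_1-g_\lambda\|^2}{(2\gamma+T)(T+1)}\le\frac{m^2(\delta)}{32R^2}$, then
\[
\E[\err(\overline g_{T+1})]-\err_*\le2\exp\Big(-\frac{m^2(\delta)\lambda^2(2\gamma+T)}{2^{10}\cdot9M^2R^4}\Big),
\]
and the same bound holds for $g_{T+1}$.
\end{enumerate}
\end{corollary}

The original statements carry further hypotheses, which can be dropped.
Both bound $\|g_1\|$ and restrict $\eta_1$ in terms of $L$.
The first also takes $\nu\ge2(L+\lambda)\sigma^2/\lambda^2$, where $\sigma^2$ bounds the gradient variance, and the second also requires $36M^2R^2/(\lambda^2(2\gamma+T))\le m^2(\delta)/(32R^2)$.
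In Theorem~\ref{thm:main}, the guarantee for the last iterate starts no later than the one for the average.

\paragraph{Remark}
For the logistic loss, $M=1$ and $m(\delta)=\log\frac{1+2\delta}{1-2\delta}$.
For the hinge loss $\phi(v)=\max\{0,1-v\}$, the conditional risk has the unique minimizer $s(x)$ whenever $\rho(1|x)\notin\{0,1/2,1\}$.
If this holds almost surely and $s$ has a version in $\Hk$, which is the analogue of (A5), then (B1) and (B3) hold with $M=m=1$.
Exponential rates for empirical minimizers of the hinge risk were obtained, under different assumptions, by \citet{cabannes}.

\subsection{Proof Idea}
Following the outline of \citet{pillaud} and \citet{ns}, we show that $g_\lambda$ has the Bayes sign with a margin and that $\hat g$ is close to $g_\lambda$.
The proofs not given here are in the Appendix.
Both steps start from the optimality condition
\begin{equation}\label{eq:opt}
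\risk(g)-\risk(g_\lambda)+\lambda\ip{g_\lambda}{g-g_\lambda}\ge0\qquad(g\in\Hk).
\end{equation}
Indeed, by convexity of $\risk$, the left side is at least the directional derivative of $\risk_\lambda$ at its minimizer $g_\lambda$ in the direction $g-g_\lambda$.

\begin{proposition}\label{prop:margin}
Under Assumption~\ref{as:main}, there is $\lambda_0>0$ such that, for every $\lambda\in(0,\lambda_0]$,
\begin{equation}\label{eq:margin}
s(X)g_\lambda(X)\ge m/2\quad\text{almost surely.}
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:tail}
Assume {\rm(B1)} and {\rm(B2)}, and let $\lambda>0$, $\gamma\ge1$ and $0<a<r$.
If $\gamma\|g_1-g_\lambda\|\le aN$, then
\[
\Prob\big[\|\hat g-g_\lambda\|\ge r\big]\le2\exp\Big(-\frac{\lambda^2Na(r-a)}{8M^2R^2}\Big).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $r=m/(2R)$ and $a=4m/(9R)$.
If $\|\hat g-g_\lambda\|<r$, then \eqref{eq:sup} and \eqref{eq:margin} give $s(X)\hat g(X)>0$ almost surely, so $\err(\hat g)=\err_*$.
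Otherwise $\err(\hat g)-\err_*\le1$.
Condition \eqref{eq:threshold} is the hypothesis of Proposition~\ref{prop:tail}, and $a(r-a)/8=m^2/(324R^2)$.
\end{proof}

The smallness of $\lambda$ enters only through \eqref{eq:margin}.
The original proof chooses $\lambda$ so that $g_\lambda$ is within $m/(2R)$ of a minimizer of $\risk$.
This implies \eqref{eq:margin}, so our bounds also hold for every $\lambda$ allowed there.

\paragraph{Auxiliary result for the main theorem}
For a bounded random vector $U$ in a Hilbert space, define
\[
\Psi(U)=\log\E\cosh\|U\| .
\]

\begin{lemma}\label{lem:psi}\
\begin{enumerate}
\item[(i)] $\Psi$ is convex and $\Psi(0)=0$. In particular, $\Psi(qU)\le q\Psi(U)$ for $q\in[0,1]$.
\item[(ii)] Let $U$ be measurable with respect to a $\sigma$-field $\mathcal F$, and let $c>0$ be a constant.
If $\|D\|\le c$ and $\E[\ip UD\mid\mathcal F]\le0$, then $\Psi(U+D)\le\Psi(U)+c^2/2$.
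\end{enumerate}
\end{lemma}

A step of \eqref{eq:sgd} multiplies $g_t-g_\lambda$ by $1-\lambda\eta_t$ and then adds a vector of length at most $2\eta_tMR$.
By \eqref{eq:opt}, this vector points inward on average.
Part (i) handles the multiplication and part (ii) the addition, which gives the recursion in the Introduction.
Part (i) also passes the resulting bound to the average.

\paragraph{Comparison with other concentration arguments}
The hyperbolic cosine of the norm is the potential that \citet{pinelis} used for martingales.
Our proof of Lemma~\ref{lem:psi}(ii) is the chord argument of \citet{hoeffding} applied to $\cosh\sqrt z$.
The convexity of this function is a known device for sums of independent vectors.\footnote{For a recent use, see Appendix~C.2 of \emph{Learning Robust Allocations from Incomplete Payoff Matrices}, arXiv:2612.25824.}
The induction that solves the recursion is the usual one from mean square analysis \citep{nemirovski}.

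The closest earlier argument for SGD is that of \citet[Section~4]{harveya}, who control the squared distance through a recursion for its moment generating function and also treat weighted sums.
We owe to them the idea of propagating an exponential moment along the iterates, and an exponential classification rate could also be assembled from their method.
However, the noise in the squared distance is proportional to the distance itself.
The argument of the generating function therefore changes at each step and must be kept in an admissible range.
In the version of \citet{bajovic}, which allows an offset, the initial distance limits the exponent, whereas the exponent in Corollary~\ref{cor:ns} is free of it.
With $\Psi$, the noise costs an additive constant, so one fixed and unrestricted parameter serves for all steps and absorbs the initial distance.

Among other approaches, \citet{harveyb} treat the weighted average with $\gamma=1$ by a generalized Freedman inequality and an unrolled distance recursion.
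\citet{chandak} treats general contractions by auxiliary iterates and an induction over good events, with bounds that depend on the dimension.
These results control more than we need, namely objective values and whole trajectories, and our proof uses neither of them.

\section{Conclusion}
We have derived the exponential convergence theorems of \citet{ns} from the optimality condition \eqref{eq:opt} and two elementary properties of one potential.
The proof shows that neither smoothness nor stability is needed, and that the same guarantee holds with or without averaging.
Like the original, it gives no explicit value of $\lambda_0$, which would require quantitative information on the convergence of $g_\lambda$ as $\lambda\to0$.

\appendix
\part*{\Large Appendix}

\section{Proof of Proposition \ref{prop:margin}}
We use the classical weak compactness argument for Tikhonov regularization \citep[see, e.g.,][]{bauschke}.

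\begin{proof}
For any minimizer $g$ of $\risk$ over $\Hk$, inequality \eqref{eq:opt} gives
$0\le\risk(g_\lambda)-\risk(g)\le\lambda\ip{g_\lambda}{g-g_\lambda}$.
Therefore
\begin{equation}\label{eq:tikhonov}
\|g_\lambda\|\le\|g\|,\qquad
\risk(g_\lambda)\le\risk(g)+\lambda\|g\|^2,\qquad
\|g-g_\lambda\|^2\le\ip{g}{g-g_\lambda}.
\end{equation}
Suppose that \eqref{eq:margin} fails along a sequence $\lambda_i\to0$.
By the first bound in \eqref{eq:tikhonov}, we may pass to a subsequence along which $g_{\lambda_i}$ converges weakly, and hence pointwise, to some $g_*\in\Hk$.
By the second bound and Fatou's lemma, $g_*$ minimizes $\risk$.
The third bound with $g=g_*$ then gives $\|g_*-g_{\lambda_i}\|\to0$.
By \eqref{eq:sup} and (B3), inequality \eqref{eq:margin} holds for large $i$, a contradiction.
\end{proof}

\section{Proof of Proposition \ref{prop:tail}}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
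(i) Since $\log\cosh$ is convex and increasing on $[0,\infty)$, for $q\in[0,1]$ we have
\[
\cosh\|qU+(1-q)V\|\le(\cosh\|U\|)^q(\cosh\|V\|)^{1-q}.
\]
Take expectations and apply H\"older's inequality.

(ii) Put $b=\|U\|$ and $w=\ip UD/(bc)\in[-1,1]$, with $w=0$ if $b=0$. Then
\[
\|U+D\|^2\le b^2+2bcw+c^2=\frac{1+w}2(b+c)^2+\frac{1-w}2(b-c)^2 .
\]
The function $\cosh\sqrt z=\sum_{j\ge0}z^j/(2j)!$ is convex and increasing on $[0,\infty)$, so
\[
\cosh\|U+D\|\le\frac{1+w}2\cosh(b+c)+\frac{1-w}2\cosh(b-c)
=\cosh b\cosh c+w\sinh b\sinh c .
\]
The last term has nonpositive expectation, because $b$ is $\mathcal F$-measurable and $\E[w\mid\mathcal F]\le0$.
Finally, $\cosh c\le e^{c^2/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
With $e_t=g_t-g_\lambda$, the update \eqref{eq:sgd} reads
\[
e_{t+1}=(1-\lambda\eta_t)e_t-\eta_tv_t,\qquad
v_t=Y_t\,\phi'(Y_tg_t(X_t))\,k(X_t,\cdot)+\lambda g_\lambda .
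\]
Taking $g=0$ in \eqref{eq:opt} gives $\lambda\|g_\lambda\|^2\le\risk(0)-\risk(g_\lambda)\le MR\|g_\lambda\|$.
Hence $\|v_t\|\le2MR$, and each $e_t$ is bounded.
By the reproducing property and convexity of $\phi$,
\[
\ip{v_t}{e_t}\ge\phi(Y_tg_t(X_t))-\phi(Y_tg_\lambda(X_t))+\lambda\ip{g_\lambda}{e_t}.
\]
Let $\mathcal F_{t-1}$ be generated by the first $t-1$ samples.
Given $\mathcal F_{t-1}$, the mean of the right side is the left side of \eqref{eq:opt} at $g=g_t$.
Thus $\E[\ip{v_t}{e_t}\mid\mathcal F_{t-1}]\ge0$.

Set
\[
\theta=\frac{\lambda^2Na}{8M^2R^2},\qquad K=\frac{8\theta^2M^2R^2}{\lambda^2}=\theta aN .
\]
Write $n=\gamma+t\ge2$, so that $1-\lambda\eta_t=1-2/n\in[0,1]$.
Apply Lemma~\ref{lem:psi}(ii) with $U=(1-2/n)\theta e_t$, $D=-\theta\eta_tv_t$ and $c=4\theta MR/(\lambda n)$, and then Lemma~\ref{lem:psi}(i).
This gives
\[
\Psi(\theta e_{t+1})\le\Big(1-\frac2n\Big)\Psi(\theta e_t)+\frac K{n^2}.
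\]
By hypothesis, $\Psi(\theta e_1)\le\theta\|e_1\|\le K/\gamma$.
Since $(1-\frac2n)\frac1{n-1}+\frac1{n^2}=\frac1n\big(1-\frac1{n-1}+\frac1n\big)\le\frac1n$, induction yields
\[
\Psi(\theta e_t)\le\frac K{\gamma+t-1}\qquad(1\le t\le T+1).
\]
By convexity of $\Psi$,
\[
\Psi\big(\theta(\overline g_{T+1}-g_\lambda)\big)\le\sum_{t=1}^{T+1}\frac{\alpha_tK}{\gamma+t-1}=\frac K{\gamma+T/2}.
\]
So $\Psi(\theta(\hat g-g_\lambda))\le K/N=\theta a$ for either choice of $(\hat g,N)$.
Markov's inequality now gives
\[
\Prob\big[\|\hat g-g_\lambda\|\ge r\big]\le\frac{e^{\theta a}}{\cosh(\theta r)}\le2e^{-\theta(r-a)}.\qedhere
\]
\end{proof}

\section{Proof of Corollary \ref{cor:ns}}
\begin{proof}
Put $m=m(\delta)$ and $d=R\gamma\|g_1-g_\lambda\|/m$.
Since $324\le2^9\cdot9$, it suffices to verify \eqref{eq:threshold}, that is, $N^2\ge\frac{81}{16}d^2$.

(i) Here $N=\gamma+T$.
Rearranging \eqref{eq:opt} gives $\risk_\lambda(g_1)-\risk_\lambda(g_\lambda)\ge\frac\lambda2\|g_1-g_\lambda\|^2$.
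Therefore
\[
N^2\ge\gamma N\ge\frac{32\gamma R^2\nu}{m^2\lambda}\ge16d^2 .
\]

(ii) Here $N=\gamma+T/2$, and $\eta_1\le1/(2\lambda)$ means $\gamma\ge3$. Therefore
\[
N^2\ge\frac{(2\gamma+T)(T+1)}4\ge8\,\frac{\gamma-1}\gamma\,d^2\ge\frac{16}3d^2\ge\frac{81}{16}d^2 .
\]
The same bound holds for $g_{T+1}$, because its value of $N$ is at least as large.
\end{proof}

\end{document}
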